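\documentclass[reprint,nofootinbib,amsmath,amssymb,aps]{revtex4-2}

\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage{amsthm}
\usepackage{physics}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}

\newcommand{\X}{\mathbb{X}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\sgn}{sgn}

\allowdisplaybreaks

\begin{document}

\title{Width-Independent Algorithms for Maximal Quantum Leakage and Quantum Interactive Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Two iterative algorithms for the maximal quantum leakage of finite-dimensional encoders are presented. Each iteration performs dense linear algebra, but the number of iterations is polynomial in the number of qubits, however small the adversary's guessing probability is. Both algorithms return an attack and a nearly matching upper bound. The first treats one copy of a state, or one entangled query to a channel, and has no step size. For $N$ states of dimension $d$, its error after $T$ iterations is at most $\log_2(Nd)/T$ bits. It also computes conditional min-entropy, and it finds the diamond norm of any map with $d$-dimensional input within a factor $d^{1/T}$. The second algorithm treats $r$ rounds of adaptive interaction with an encoder that has quantum memory and is given in isometric form on $n$ qubits, including the secret. It reaches error $\epsilon$ in $O(r^4n(n+1/\epsilon)/\epsilon)$ iterations. It follows that the leakage of an encoder given by circuits can be computed to inverse-polynomial error in polynomial space. More generally, polynomial space suffices to find the maximum acceptance probability of a quantum interactive proof to inverse-polynomial \emph{relative} error, provided that this probability is at least inverse-exponential. This extends the inclusion $\mathsf{QIP}\subseteq\mathsf{PSPACE}$ from additive to multiplicative gaps.
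\end{abstract}

\maketitle

\section{Introduction}
This paper is concerned with computing how much a quantum device reveals about a classical secret. Farokhi~\cite{farokhi2024}, building on classical maximal leakage~\cite{issa2020}, defined \textit{maximal quantum leakage} as the logarithm of the largest factor by which a quantum encoding improves the probability of guessing a function of the secret. A designer can only act on this measure if it can be evaluated. An ascent method for doing so was proposed in~\cite{farokhi2024} and tested on examples, without a proof that it reaches the global optimum.

An algorithm for security analysis should meet three requirements. First, it should bound the leakage from both sides, since finding an attack does not rule out a better one. Second, its error should be measured in bits. The leakage is $\log_2(|\X|P_{\rm guess})$, where $\X$ is the set of secrets and $P_{\rm guess}$ is the optimal probability of guessing a uniformly chosen one. For a well-protected key, $P_{\rm guess}$ is exponentially small, so it must be found to small \textit{relative} error. Third, the algorithm should cover an adversary that probes the device repeatedly and adapts each probe to the earlier answers.

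Existing methods meet these requirements only in part. Fixed-point iterations for measurements and channels~\cite{jezek2002,rehacek2005,reimpell2005,tyson2010} work well in practice, but we know of no dimension-logarithmic rate for them on general mixed states. The upper bounds of~\cite{farokhi2024bary} can be loose. The leakage is the value of a semidefinite program~\cite{xiao2026}, as is the optimal performance of an interactive adversary~\cite{kitaev2000}. However, the iteration bounds of interior-point methods grow as a power of the dimension, and thus exponentially in the number of qubits. Matrix multiplicative weights, which underlies the proof of $\mathsf{QIP}=\mathsf{PSPACE}$~\cite{jain2011,gutoski2013}, needs far fewer iterations but has \textit{additive} error in the probability. For relative error, its iteration bound grows with $1/P_{\rm guess}$, which plays the role of the ``width'' of the program. Width-independent algorithms are known for positive linear programs~\cite{luby1993} and for packing semidefinite programs with scalar variables~\cite{jainyao2011,allenzhu2016}. The leakage program has matrix variables in both its primal and its dual form.

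This paper presents two width-independent algorithms. The first is a counterpart of the Blahut--Arimoto algorithm~\cite{blahut1972,arimoto1972}. It maximizes the fidelity between the outputs of two positive maps, a problem that contains the leakage of states and channels, conditional min-entropy, and the diamond norm. The errors of all its iterates, on a logarithmic scale, sum to at most the logarithm of the product of the input dimensions. The second algorithm handles any number of rounds. It rests on the following principle:
\begin{quote}
An interaction that can be won with positive probability can be turned into one that is won almost surely, by invertible changes of coordinates on the hidden memory and a normalization of each round. The normalization constants reveal the original probability, and few iterations are needed to find them.
\end{quote}
This has a consequence for complexity theory. Quantum interactive proofs characterize $\mathsf{PSPACE}$ when completeness and soundness differ by an inverse polynomial~\cite{jain2011}, even with two messages~\cite{liu2026}. They characterize $\mathsf{EXP}$ when the difference is doubly exponentially small~\cite{ito2012}. We show that they remain in $\mathsf{PSPACE}$ when both probabilities are as small as $2^{-\mathrm{poly}}$, provided that their ratio is at least $1+1/\mathrm{poly}$. To our knowledge, the best earlier upper bound in this regime, and for the leakage of circuits with long secrets, was exponential time~\cite{kitaev2000}.

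Some remarks on the origin of the techniques are in order. The update in the first algorithm is a two-block form of the matrix version of Cover's method~\cite{cover1984}. That version was analyzed for state tomography by Lin, Cheng, and Li~\cite{lin2021}, and by Zhao~\cite{zhao2022} for objectives whose gradient satisfies a log-convexity condition. Our use of the Golden--Thompson inequality comes from those works. Other quantum Blahut--Arimoto algorithms~\cite{rama2021,he2023} address objectives built from von Neumann entropies. The new ingredient here is Proposition~\ref{prop:log}, which makes the analysis work for the fidelity of noncommuting operators. The upper bound minimized by the second algorithm is a form of Kitaev's dual program (see~\cite{ambainis2004}), and is related to the factorization of completely bounded multilinear maps~\cite{christensen1987}. Minimizing a norm over changes of coordinates is familiar from operator scaling and tensor networks~\cite{gurvits2004,acuaviva2023}, where the Frobenius norm is used. Steepest descent in the maximum norm was used for network flows in~\cite{kelner2014}. We instead balance a Schatten norm of high order, and we show that approximate balance yields a nearly optimal adaptive attack.

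The paper proceeds as follows. Notation is fixed below. Section~\ref{sec:def} defines leakage for interactive encoders. Sections~\ref{sec:one} and~\ref{sec:many} present the two algorithms, and Section~\ref{sec:space} gives the polynomial-space results. Section~\ref{sec:conc} discusses open problems. All proofs are collected in Appendix~\ref{sec:proofs}.

\subsection{Preliminary Definitions and Notations}
All Hilbert spaces are finite-dimensional, and tensor factors equal to the identity are often omitted. We write $\|\cdot\|$ for the operator norm or the Euclidean norm, and $\|\cdot\|_q$ for the Schatten $q$-norm. The adjoint of a linear map $\Phi$ is $\Phi^\dag$. The fidelity of $P,Q\succeq0$, which need not be normalized, is $F(P,Q):=\|\sqrt{P}\sqrt{Q}\|_1^2$. We use the following standard facts.
\begin{itemize}
\item[(F1)] For $P,Q\succeq0$~\cite[\S\,3.2]{watrous2018},
\[
\sqrt{F(P,Q)}=\inf_{Y\succ0}\tfrac12\big[\trace(PY)+\trace(QY^{-1})\big].
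\]
\item[(F2)] Let unit vectors $\phi\in M\otimes R$ and $\psi\in M\otimes R'$ have marginals $\alpha$ and $\beta$ on $M$, with $\dim R'\geq\dim R$. Then some isometry $P:R\to R'$ satisfies $\|P\phi-\psi\|^2\leq\|\alpha-\beta\|_1$. This combines Uhlmann's theorem with the Fuchs--van de Graaf inequality~\cite[\S\,3.2]{watrous2018}, and $P$ is obtained from a polar decomposition.
\item[(F3)] For Hermitian $L$ and $G\succ0$, we have $\trace(e^{L+\ln G})\leq\trace(e^LG)$. This is the Golden--Thompson inequality~\cite[\S\,IX.3]{bhatia1997}.
\item[(F4)] For a unital positive map $\Theta$ and $Z\succ0$, we have $\ln\Theta(Z)\succeq\Theta(\ln Z)$~\cite{choi1974}.
\end{itemize}
Iteration counts refer to exact arithmetic, except in Section~\ref{sec:space}, where rounding is accounted for.

\section{Maximal Quantum Leakage of Interactive Encoders}\label{sec:def}
Let the secret $X$ take values in a finite set $\X$ with $|\X|\geq2$. For states $(\rho^x)_{x\in\X}$ of a system $A$, the maximal quantum leakage satisfies~\cite[Theorem~1]{farokhi2024}
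\begin{align}
2^{\Q(X\to A)}&=\sup_{\{E_y\}}\sum_y\max_{x\in\X}\trace(\rho^xE_y)\nonumber\\
&=\max_{\{E_x\}}\sum_{x\in\X}\trace(\rho^xE_x),\label{eq:leak}
\end{align}
where both optimizations are over positive operator-valued measures (POVMs). The second equality follows by merging outcomes that have the same maximizer~\cite{xiao2026}.

We now let the adversary send inputs to the device.

\begin{definition}[Interactive Encoder]\label{def:enc}
An $r$-round encoder consists of isometries
\[
V_j^x:N_{j-1}\otimes B_j\to N_j\otimes A_j,\quad x\in\X,\ 1\leq j\leq r,
\]
with $N_0=\C$. An $r$-round strategy consists of isometries
\[
P_j:A_{j-1}\otimes R_{j-1}\to B_j\otimes R_j,\quad 1\leq j\leq r,
\]
with $A_0=R_0=\C$ and arbitrary spaces $R_j$. The leakage $\Q$ of the encoder is the supremum over strategies of $\Q(X\to A_rR_r)$, evaluated on the marginals of the vectors $V_r^xP_r\cdots V_1^xP_1$.
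\end{definition}

Here, $B_j$ is the $j$-th query and $A_j$ is its answer. The adversary's memory is $R_j$. The space $N_j$ contains everything hidden from the adversary, including any environment that causes noise. Isometric strategies entail no loss of generality, since keeping purifications cannot reduce the leakage.

The setting of~\cite{farokhi2024} is $r=1$ and $B_1=\C$. General one-round encoders are families of channels, probed with an input that may be entangled with a reference system. This differs from the channel leakage of~\cite{xiao2026}, which has no reference system.

\section{Iterative Algorithm for a Single Copy or Query}\label{sec:one}
Let $\Phi$ and $\Psi$ be positive maps from $m\times m$ and $m'\times m'$ matrices, respectively, to operators on a common space. Their maximum output fidelity is
\begin{align}\label{eq:Fstar}
F_*:=\max_{\omega,\tau}F(\Phi(\omega),\Psi(\tau)),
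\end{align}
where $\omega$ and $\tau$ range over density operators.

One-round leakage has this form. Let $\mathcal{E}^x$ be the channel from $B$ to $A$ used for secret $x$, and let $J^x=\sum_{i,j}\ket{i}\!\bra{j}\otimes\mathcal{E}^x(\ket{i}\!\bra{j})$ be its Choi operator. For an encoding into states, $J^x=\rho^x$. Write $J^x=K_xK_x^\dag$, where $K_x$ has $\rank J^x$ columns, and set
\begin{align}\label{eq:maps}
\Phi(\omega)=\sum_{x\in\X}K_x\omega^xK_x^\dag,\qquad\Psi(\tau)=\tau\otimes I_A.
\end{align}
Here, the $\omega^x$ are the diagonal blocks of $\omega$, so that $m=\sum_x\rank J^x$ and $m'=\dim B$. The next proposition is a constructive form of the duality between min- and max-entropy~\cite{konig2009}; see also~\cite{tyson2010}.

\begin{proposition}\label{prop:fid}
For the maps in~\eqref{eq:maps}, $2^{\Q}=F_*$. Moreover, given $\omega$ and $\tau$, let $\tilde K_x=(\sqrt\tau\otimes I)K_x$ and $S=\sum_x\tilde K_x\omega^x\tilde K_x^\dag$. The input $\sum_i\sqrt\tau\ket{i}\otimes\ket{i}$ and the measurement
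\begin{align}\label{eq:povm}
E_x=S^{-1/2}\tilde K_x\omega^x\tilde K_x^\dag S^{-1/2},
\end{align}
completed arbitrarily on the kernel of $S$, leak at least $\log_2F(\Phi(\omega),\Psi(\tau))$ bits.
\end{proposition}

\begin{proof}
See Appendix~\ref{proof:fid}.
\end{proof}

Call $(\Phi,\Psi)$ \textit{nondegenerate} if $\Phi(I)$, $\Psi(I)$, $\Phi^\dag(I)$, and $\Psi^\dag(I)$ are positive definite. Any pair with $F_*>0$ can be made so. First compress both outputs to the support of $\Phi(I)$, and then to the support of the new $\Psi(I)$. This changes no fidelity, because $F(P,Q)=F(P,\Pi Q\Pi)$ whenever $\Pi$ is a projection with $P=\Pi P\Pi$. Then restrict the inputs to the supports of $\Phi^\dag(I)$ and $\Psi^\dag(I)$. Each map depends only on the compression of its input to that support, so $F_*$ is unchanged.

The key step is that the quantities in (F1) can be replaced by expectations of matrix logarithms, without any loss at the optimum.

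\begin{proposition}\label{prop:log}
Let $(\Phi,\Psi)$ be nondegenerate, and let $(\omega_*,\tau_*)$ attain~\eqref{eq:Fstar}. Then, for every $Y\succ0$,
\[
\trace\big(\omega_*\ln\Phi^\dag(Y)\big)+\trace\big(\tau_*\ln\Psi^\dag(Y^{-1})\big)\geq\ln F_*.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{proof:log}.
\end{proof}

Algorithm~\ref{alg:1} accumulates these logarithms.

\begin{algorithm}[H]
\caption{\label{alg:1}Iteration for the maximum output fidelity.}
\begin{algorithmic}[1]
\Require nondegenerate $(\Phi,\Psi)$ and $T\geq1$
\State $L_0\gets0$, $L_0'\gets0$
\For{$t=0,\dots,T-1$}
\State $\omega_t\gets e^{L_t}/\trace(e^{L_t})$, $\tau_t\gets e^{L'_t}/\trace(e^{L'_t})$
\State $P\gets\Phi(\omega_t)$, $Q\gets\Psi(\tau_t)$, $F_t\gets F(P,Q)$
\State $Y_t\gets P^{-1/2}(P^{1/2}QP^{1/2})^{1/2}P^{-1/2}$
\State $L_{t+1}\gets L_t+\ln\Phi^\dag(Y_t)$
\State $L'_{t+1}\gets L'_t+\ln\Psi^\dag(Y_t^{-1})$
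\EndFor
\State $u_T\gets[\lambda_{\max}(L_T)+\lambda_{\max}(L'_T)]/T$
\State \Return $u_T$ and the $(\omega_t,\tau_t)$ with the largest $F_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{tho:one}
For every nondegenerate pair of positive maps and every $T\geq1$,
\[
\frac1T\sum_{t<T}\ln F_t\leq\ln F_*\leq u_T\leq\frac1T\sum_{t<T}\ln F_t+\frac{\ln(mm')}{T}.
\]
In particular, $\sum_{t=0}^\infty\ln(F_*/F_t)\leq\ln(mm')$, and $F_t\to F_*$.
\end{theorem}

\begin{proof}
See Appendix~\ref{proof:one}.
\end{proof}

\begin{corollary}\label{cor:one}
After the reduction to a nondegenerate pair, $T$ iterations of Algorithm~\ref{alg:1} determine
\begin{enumerate}
\item the leakage of a one-round encoder, with an attack that achieves the lower estimate, within
\[
\frac1T\log_2\Big(\dim B\sum_{x\in\X}\rank J^x\Big)\text{ bits},
\]
which is at most $\log_2(|\X|d)/T$ for an encoding into $d$-dimensional states;
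\item the conditional min-entropy $H_{\min}(A|B)_\rho$ of any bipartite state within $\log_2(\rank\rho)/T$ bits;
\item the diamond norm of any nonzero linear map on $d\times d$ matrices within a factor $d^{1/T}$.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{proof:corone}.
\end{proof}

For an encoding into states, the iteration reduces to
\[
\omega^x\gets\frac1c\exp\big(\ln\omega^x+\ln(K_x^\dag S^{-1/2}K_x)\big),
\]
where $S=\sum_xK_x\omega^xK_x^\dag$ and $c$ normalizes the total trace. As an example, take the amplitude encoding of three bits in~\cite{farokhi2024}, with normalized states. The initial $S$ has nonzero eigenvalues $\frac12,\frac16,\frac16,\frac16$. By symmetry, the scalar $K_x^\dag S^{-1/2}K_x$ does not depend on $x$, so $u_1=\ln F_0$. One iteration therefore certifies that $\Q=\log_2(2+\sqrt3)$, which agrees with the numerical value of $1.9$ bits reported there.

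The rate in Theorem~\ref{tho:one} has the right order for this iteration. Take $m\geq3$, $m'=1$, $\Psi(1)=1$, and $\Phi(\omega)=\trace(\omega C)$, where $C=\mathrm{diag}(1,a,\dots,a)$ and $a=(m-1)^{-1/T}$. Then $F_*=1$ and $\omega_t\propto C^t$, so $F_t\leq(1+a)/2$ for all $t<T$. The error is thus at least $(1-o(1))\ln(m-1)/(2T)$ as $T\to\infty$.

\section{Iterative Algorithm for Adaptive Adversaries}\label{sec:many}
For several rounds, it is convenient to drop the requirement that the operators be isometries.

\begin{definition}[Chain]
A chain of length $k\geq2$ consists of linear operators $V_j:M_{j-1}\otimes B_j\to M_j\otimes A_j$ for $1\leq j\leq k$, with $M_0=M_k=\C$. The payoff of a $k$-round strategy is $\|V_kP_k\cdots V_1P_1\|^2$. The value $w$ of the chain is the supremum of the payoff. We write
\[
D:=\max_j\dim(M_{j-1}\otimes B_j),\qquad U:=\prod_{j=1}^k\|V_j\|^2.
\]
\end{definition}

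The verifier of a quantum interactive proof is a chain whose last operator includes the accepting projection. Its value is the maximum acceptance probability.

An $r$-round encoder gives a chain of length $r+1$. For $1\leq j\leq r$, take $M_j=\C^{\X}\otimes N_j$. Let $B_{r+1}=\C^{\X}$ carry the adversary's guess, and let $A_{r+1}=M_r\otimes B_{r+1}$. Set
\begin{subequations}\label{eq:chain}
\begin{align}
V_1&=\textstyle\sum_x\ket{x}\otimes V_1^x,\\
V_j&=\textstyle\sum_x\ket{x}\!\bra{x}\otimes V_j^x,\qquad2\leq j\leq r,\\
V_{r+1}&=\textstyle\sum_x\ket{x}\!\bra{x}\otimes I_{N_r}\otimes\ket{x}\!\bra{x}.
\end{align}
\end{subequations}
The last move $P_{r+1}$ is a dilation of an arbitrary POVM with outcomes in $\X$. Hence, $w=2^{\Q}$ by~\eqref{eq:leak}, while $U=|\X|$.

Every chain satisfies $w\leq U$. This bound can be improved by choosing invertible operators $g_j$ on $M_j$, with $g_0=g_k=1$, and substituting
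\begin{align}\label{eq:gauge}
V_j\mapsto g_jV_jg_{j-1}^{-1}.
\end{align}
The adversary does not act on $M_j$, so $g_j$ cancels against $g_j^{-1}$. The payoff of every strategy is unchanged, but $U$ may decrease. To find a good substitution, fix an integer $p\geq1$ and replace $\ln U$ by the smooth potential
\begin{align}\label{eq:f}
f:=\sum_{j=1}^k\ln\|V_j\|_{2p}^2,\qquad0\leq f-\ln U\leq\frac{k\ln D}{p}.
\end{align}
For $1\leq j<k$, define two density operators on $M_j$,
\begin{align}\label{eq:ab}
\alpha_j:=\frac{\trace_{A_j}[(V_jV_j^\dag)^p]}{\|V_j\|_{2p}^{2p}},\quad
\beta_j:=\frac{\trace_{B_{j+1}}[(V_{j+1}^\dag V_{j+1})^p]}{\|V_{j+1}\|_{2p}^{2p}}.
\end{align}
For large $p$, $\alpha_j$ is the memory state produced by the best inputs of round $j$, and $\beta_j$ is the memory state required by the best inputs of round $j+1$. Their mismatch is measured by
\begin{align}\label{eq:E}
\eta_j:=\|\alpha_j-\beta_j\|_1,\qquad E:=\sum_{j=1}^{k-1}\sqrt{\eta_j}.
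\end{align}
The next two propositions show that a small mismatch gives a good attack, whereas a large one allows the potential to be lowered. Both assume that every $V_j$ is nonzero.

\begin{proposition}\label{prop:attack}
Let $\theta=k(\ln D+2)/p$. Some strategy, obtained from singular value decompositions of the $V_j$ and from (F2), has payoff at least
\[
U\big[1-(\sqrt\theta+\theta/2+E)^2\big].
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{proof:attack}.
\end{proof}

\begin{proposition}\label{prop:descent}
For Hermitian $H_j$ on $M_j$, the substitution~\eqref{eq:gauge} with $g_j=e^{H_j/2}$ changes $f$ by at most
\[
\sum_{j=1}^{k-1}\Big[\trace\big(H_j(\alpha_j-\beta_j)\big)+2p\|H_j\|^2\Big].
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{proof:descent}.
\end{proof}

\begin{algorithm}[H]
\caption{\label{alg:2}Balancing algorithm for the value of a chain.}
\begin{algorithmic}[1]
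\Require a chain with $w>0$ and $\epsilon\in(0,1/2]$
\State $p\gets\lceil8k(\ln D+2)/\epsilon\rceil$, $H_0\gets0$, $H_k\gets0$
\State Compute $\alpha_j,\beta_j,\eta_j,E$ by~\eqref{eq:ab} and~\eqref{eq:E}
\While{$E>\sqrt\epsilon/2$}
\State $H_j\gets-\frac{\eta_j}{4p}\sgn(\alpha_j-\beta_j)$ for $1\leq j<k$
\State $V_j\gets e^{H_j/2}V_je^{-H_{j-1}/2}$ for $1\leq j\leq k$
\State Recompute $\alpha_j,\beta_j,\eta_j,E$
\EndWhile
\State \Return $U$ and the strategy of Proposition~\ref{prop:attack}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{tho:many}
Consider a chain with $w>0$, and let $\Lambda$ be the initial value of $\ln(U/w)$. Algorithm~\ref{alg:2} stops after
\[
O\Big(\frac{k^4\ln(2D)}{\epsilon}\Big(\Lambda+\frac1\epsilon\Big)\Big)
\]
iterations. The returned number satisfies $U\geq w$, and the returned strategy has payoff at least $(1-\epsilon)U$ in the original chain. Furthermore, one preliminary pass through the chain, which preserves all payoffs, ensures that $\Lambda\leq2k\ln D$.
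\end{theorem}

\begin{proof}
See Appendix~\ref{proof:many}.
\end{proof}

After the preliminary pass, the iteration bound depends only on $k$, $\ln D$, and $\epsilon$. It involves neither the size of $w$ nor any condition number.

\begin{corollary}\label{cor:many}
For an $r$-round encoder, let $n$ be the base-two logarithm of $|\X|\cdot\max_j\dim N_j\cdot\max_j\dim B_j$. For $\epsilon\in(0,1/2]$, Algorithm~\ref{alg:2} finds an upper bound on $\Q$, and an adaptive attack that comes within $2\epsilon$ bits of it, in
\[
O\Big(\frac{r^4n}{\epsilon}\Big(\log_2|\X|+\frac1\epsilon\Big)\Big)
\]
iterations.
\end{corollary}

\begin{proof}
The chain~\eqref{eq:chain} has $D\leq2^{2n}$. It has $\Lambda\leq\ln|\X|$ because $w\geq1$. Apply Theorem~\ref{tho:many} and use $-\log_2(1-\epsilon)\leq2\epsilon$.
\end{proof}

\section{Computing Maximal Quantum Leakage in Polynomial Space}\label{sec:space}
When a device is described by circuits, the matrices above are exponentially large. Each iteration nevertheless consists of linear algebra that can be carried out in polynomial parallel time. The number of iterations therefore controls the space that is needed.

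In this section, circuits use a fixed finite gate set whose matrix entries can be computed to $b$ bits in time polynomial in $b$. A verifier or an encoder is given as a list of circuits, one for each round. An encoder receives $x\in\X=\{0,1\}^\ell$ in a private input register.

\begin{theorem}\label{tho:space}
Given a quantum verifier with maximum acceptance probability $w$, and positive integers $\kappa$ and $1/\epsilon$ in unary, a number $\hat w$ with
\[
|\hat w-w|\leq\epsilon w+2^{-\kappa}
\]
can be computed in polynomial space. Hence, a promise problem is in $\mathsf{PSPACE}$ if it has a quantum interactive proof with polynomially many messages and efficiently computable completeness $c$ and soundness $s$ such that $c\geq2^{-\mathrm{poly}}$ and $c\geq(1+1/\mathrm{poly})s$.
\end{theorem}

\begin{proof}
See Appendix~\ref{proof:space}.
\end{proof}

For constant $c$ and $s$, this gives another proof of $\mathsf{QIP}\subseteq\mathsf{PSPACE}$~\cite{jain2011}, which uses neither semidefinite programming duality nor multiplicative weights. The extension to exponentially small $c$ is what leakage requires.

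\begin{corollary}\label{cor:space}
The leakage of an interactive encoder given by circuits can be computed within $\epsilon$ bits in space polynomial in the size of the circuits and in $1/\epsilon$. In particular, this holds for the maximal quantum leakage of a circuit that prepares $\rho^x$ from $x$.
\end{corollary}

\begin{proof}
Let the verifier choose $x$ uniformly, run the encoder, and accept if the prover names $x$. Then $w=2^{\Q-\ell}\geq2^{-\ell}$. Apply Theorem~\ref{tho:space} with relative error $\epsilon/8$ and $\kappa\geq\ell+\log_2(8/\epsilon)$.
\end{proof}

For interactive encoders, this upper bound is optimal. A one-round encoder with a one-bit secret has $2^{\Q}=1+\frac12\|\mathcal{E}^0-\mathcal{E}^1\|_\diamond$, and estimating this norm to a small constant error is already $\mathsf{PSPACE}$-hard~\cite{rosgen2005}.

\section{Conclusions and Future Work}\label{sec:conc}
We showed that maximal quantum leakage can be bracketed to any prescribed accuracy in a number of iterations that is polynomial in the number of qubits, the number of rounds, and the inverse accuracy. The same methods approximate conditional min-entropy, the diamond norm, and small acceptance probabilities of quantum interactive proofs. The time per iteration remains polynomial in the dimension, and that dimension includes the encoder's environment. Several questions remain open:
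\begin{itemize}
\item \textit{Dependence on the Number of Rounds}: We do not know whether the factor $k^4$ in Theorem~\ref{tho:many} is necessary. It would be useful to have a multi-round iteration with no step size and with the $1/T$ rate of Theorem~\ref{tho:one}.
\item \textit{Restricted Adversaries}: The attacks constructed here may need a large quantum memory. For adversaries without a reference system~\cite{xiao2026}, or with bounded memory, our upper bounds stay valid but need not be tight.
\item \textit{Design of Encoders}: The wiretap and privacy problems proposed in~\cite{farokhi2024} optimize an encoder under a leakage constraint. It is not known whether that outer optimization also admits a width-independent algorithm.
\end{itemize}

\appendix

\section{Proofs of the Results}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:fid}: Leakage as a Fidelity}\label{proof:fid}
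Up to an isometry on the reference system, every pure input has the form $\sum_i\sqrt\tau\ket{i}\otimes\ket{i}$. It produces the states $\rho^x=\tilde K_x\tilde K_x^\dag$. Since $S=\sqrt{\Psi(\tau)}\,\Phi(\omega)\sqrt{\Psi(\tau)}$, we have
\[
F(\Phi(\omega),\Psi(\tau))=(\trace\sqrt S)^2.
\]
Let $G_x=\tilde K_x^\dag S^{-1/2}\tilde K_x$, with the inverse taken on the support of $S$. The operators in~\eqref{eq:povm} sum to the projection onto that support. They satisfy
\begin{align*}
\sum_x\trace(\rho^xE_x)&=\sum_x\trace(\omega^xG_x^2)\\
&\geq\Big(\sum_x\trace(\omega^xG_x)\Big)^2=(\trace\sqrt S)^2,
\end{align*}
because the variance of $\bigoplus_xG_x$ in the state $\omega$ is nonnegative. Completing the measurement cannot lower the sum. This proves the second claim and $2^{\Q}\geq F_*$.

Conversely, fix $\tau$ and a POVM with $v:=\sum_x\trace(\rho^xE_x)>0$. The blocks $\omega^x=\tilde K_x^\dag E_x\tilde K_x/v$ define a density operator. Let
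\[
W=\sum_x\ket{x}\otimes\sqrt{E_x},\qquad C=\sum_x\ket{x}\otimes\sqrt{E_x}\rho^x.
\]
Then $W$ is an isometry and $C^\dag C=vS$. Hence,
\[
\sqrt v\trace\sqrt S=\|C\|_1\geq\trace(W^\dag C)=v,
\]
which gives $F_*\geq v$.

\subsection{Proof of Proposition~\ref{prop:log}: The Logarithmic Inequality}\label{proof:log}
Define
\[
\Gamma(Y;\omega,\tau)=\tfrac12\big[\trace(\Phi(\omega)Y)+\trace(\Psi(\tau)Y^{-1})\big].
\]
This function is convex in $Y\succ0$ and affine on the compact set of pairs $(\omega,\tau)$. By (F1) and Sion's minimax theorem, any two positive maps satisfy
\begin{align}\label{eq:dual}
\sqrt{F_*}=\inf_{Y\succ0}\tfrac12\big[\|\Phi^\dag(Y)\|+\|\Psi^\dag(Y^{-1})\|\big].
\end{align}
Since $\Phi(I),\Psi(I)\succ0$, the objective is at least a positive multiple of $\trace(Y+Y^{-1})$. The infimum is therefore attained at some $Y_*\succ0$. Now,
\begin{align*}
\sqrt{F_*}&\leq\Gamma(Y_*;\omega_*,\tau_*)\\
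&\leq\tfrac12\big[\|\Phi^\dag(Y_*)\|+\|\Psi^\dag(Y_*^{-1})\|\big]=\sqrt{F_*},
\end{align*}
so both inequalities are equalities. The first says that $Y_*$ minimizes $\Gamma(\cdot\,;\omega_*,\tau_*)$. Setting the derivative to zero gives
\[
\Phi(\omega_*)=Y_*^{-1}\Psi(\tau_*)Y_*^{-1}.
\]
The second says that $\omega_*$ and $\tau_*$ are supported on the top eigenspaces of $\Phi^\dag(Y_*)$ and $\Psi^\dag(Y_*^{-1})$.

Introduce the rescaled maps
\[
\hat\Phi=\frac{Y_*^{1/2}\Phi(\cdot)Y_*^{1/2}}{\sqrt{F_*}},\qquad
\hat\Psi=\frac{Y_*^{-1/2}\Psi(\cdot)Y_*^{-1/2}}{\sqrt{F_*}}.
\]
Then $\hat\Phi(\omega_*)=\hat\Psi(\tau_*)=:\nu$, and $\trace\nu=1$ because $\Gamma(Y_*;\omega_*,\tau_*)=\sqrt{F_*}$. It follows that $\|\hat\Phi^\dag(I)\|=\trace(\omega_*\hat\Phi^\dag(I))=1$. Thus $C:=I-\hat\Phi^\dag(I)$ satisfies $C\succeq0$ and $\trace(\omega_*C)=0$.

The map $Z\oplus s\mapsto\hat\Phi^\dag(Z)+sC$ is unital and positive. For $Z\succ0$ and $s>0$, (F4) gives
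\[
\ln\big(\hat\Phi^\dag(Z)+sC\big)\succeq\hat\Phi^\dag(\ln Z)+(\ln s)C.
\]
Take the expectation in $\omega_*$, which removes the last term. Nondegeneracy gives $\hat\Phi^\dag(Z)\succ0$, so we may let $s\to0$ and obtain
\[
\trace\big(\omega_*\ln\hat\Phi^\dag(Z)\big)\geq\trace(\nu\ln Z).
\]
The same argument for $\hat\Psi$ gives
\[
\trace\big(\tau_*\ln\hat\Psi^\dag(Z^{-1})\big)\geq-\trace(\nu\ln Z).
\]
Add the two inequalities with $Z=Y_*^{-1/2}YY_*^{-1/2}$. For this choice, $\Phi^\dag(Y)=\sqrt{F_*}\,\hat\Phi^\dag(Z)$ and $\Psi^\dag(Y^{-1})=\sqrt{F_*}\,\hat\Psi^\dag(Z^{-1})$, which proves the claim.

\subsection{Proof of Theorem~\ref{tho:one}}\label{proof:one}
By nondegeneracy, every matrix that is inverted or placed inside a logarithm is positive definite. The first inequality of the theorem holds because $F_t\leq F_*$. Summing Proposition~\ref{prop:log} over $Y_0,\dots,Y_{T-1}$ gives the second:
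\[
Tu_T\geq\trace(\omega_*L_T)+\trace(\tau_*L'_T)\geq T\ln F_*.
\]
For the third, note that $Y_tPY_t=Q$ in iteration $t$. Hence, $\trace(QY_t^{-1})=\trace(PY_t)=\sqrt{F_t}$. By (F3),
\[
\trace(e^{L_{t+1}})\leq\trace\big(e^{L_t}\Phi^\dag(Y_t)\big)=\sqrt{F_t}\trace(e^{L_t}).
\]
Therefore,
\[
\lambda_{\max}(L_T)\leq\ln\trace(e^{L_T})\leq\ln m+\frac12\sum_{t<T}\ln F_t.
\]
The same bound holds for $L'_T$ with $m'$ in place of $m$. Adding them proves the third inequality. Together, the inequalities bound every partial sum of the nonnegative terms $\ln(F_*/F_t)$ by $\ln(mm')$.

\subsection{Proof of Corollary~\ref{cor:one}}\label{proof:corone}
The reduction to a nondegenerate pair does not increase $m$ or $m'$. Item~1 then follows from Proposition~\ref{prop:fid} and Theorem~\ref{tho:one}.

For item~2, recall that $2^{-H_{\min}(A|B)_\rho}$ is the infimum of $\trace\sigma$ over $\sigma\succ0$ with $\rho\preceq I_A\otimes\sigma$. Write $\rho=KK^\dag$, where $K$ has $m=\rank\rho$ columns. Take $\Phi(\omega)=\trace_A(K\omega K^\dag)$, $m'=1$, and $\Psi(1)=I_B$. Optimizing the scale of $Y=\sigma^{-1}$ in~\eqref{eq:dual} gives
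\[
F_*=\inf_{\sigma\succ0}\|K^\dag(I\otimes\sigma^{-1})K\|\trace\sigma.
\]
The norm is the least $\lambda$ with $\rho\preceq\lambda I\otimes\sigma$. Thus $F_*=2^{-H_{\min}(A|B)_\rho}$.

For item~3, write the map as $\Xi(Z)=\trace_N(W_0ZW_1^\dag)$ with $W_0,W_1:\C^d\to A\otimes N$. Let $\Phi(Z)=\trace_A(W_0ZW_0^\dag)$ and $\Psi(Z)=\trace_A(W_1ZW_1^\dag)$. The maximum output fidelity characterization of the diamond norm~\cite[\S\,3.3]{watrous2018} states that $\|\Xi\|_\diamond=\sqrt{F_*}$. Apply Theorem~\ref{tho:one} with $m=m'=d$.

\subsection{Proof of Proposition~\ref{prop:attack}: Constructing the Attack}\label{proof:attack}
We first bound the loss of norm along a sequence of contractions.

\begin{lemma}\label{lemma:loss}
Let $C_1,\dots,C_k$ be composable contractions, and let $\psi_j$ be a unit vector in the domain of $C_j$. Put $\zeta_j=1-\|C_j\psi_j\|^2$ and, for $j<k$, $e_j=\|C_j\psi_j-\psi_{j+1}\|$. Then
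\[
\sqrt{1-\|C_k\cdots C_1\psi_1\|^2}\leq\Big(\sum_{j\leq k}\zeta_j\Big)^{1/2}+\sum_{j<k}e_j.
\]
\end{lemma}

\begin{proof}
The function $|z|_j:=(\|z\|^2-\|C_k\cdots C_jz\|^2)^{1/2}$ is a seminorm, and $|z|_j\leq\|z\|$. Let $a_j=|\psi_j|_j$. Then $a_k^2=\zeta_k$ and, for $j<k$,
\[
a_j^2=\zeta_j+|C_j\psi_j|_{j+1}^2\leq\zeta_j+(a_{j+1}+e_j)^2.
\]
For nonnegative numbers, $\sqrt{\zeta+(a+b)^2}\leq\sqrt{\zeta+a^2}+b$. Backward induction therefore gives $a_j\leq(\sum_{i\geq j}\zeta_i)^{1/2}+\sum_{j\leq i<k}e_i$.
\end{proof}

Multiplying a $V_j$ by a positive scalar changes $U$ and all payoffs by the same factor, and it leaves~\eqref{eq:ab} unchanged. We may thus assume that $\|V_j\|=1$ for all $j$.

Fix $j$. Take a singular value decomposition $V_j=\sum_is_i\ket{a_i}\!\bra{b_i}$, with at most $D$ terms and $0<s_i\leq1$. Let $q_i=s_i^{2p}/\sum_hs_h^{2p}$, and define
\[
\psi_j=\sum_i\sqrt{q_i}\ket{b_i}\ket{i}_{R_j},\qquad\phi_j=\sum_i\sqrt{q_i}\ket{a_i}\ket{i}_{R_j}.
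\]
Put $y_i=-2p\ln s_i$ and $\lambda=\ln D+2$. The largest $s_i$ equals one, so $q_i\leq e^{-y_i}$. Under $q$, the event $y_i>\ln D+t$ therefore has probability at most $e^{-t}$ for all $t\geq0$. This gives
\[
\sum_iq_iy_i\leq\Big(\sum_iq_iy_i^2\Big)^{1/2}\leq\ln D+\sqrt2\leq\lambda.
\]
Since $1-s_i^2\leq y_i/p$ and $1-s_i\leq y_i/(2p)$, we get
\begin{align}\label{eq:top}
1-\|V_j\psi_j\|^2\leq\frac\lambda p,\qquad\|V_j\psi_j-\phi_j\|\leq\frac{\lambda}{2p}.
\end{align}

The marginal of $\phi_j$ on $M_j$ is $\alpha_j$, and that of $\psi_{j+1}$ is $\beta_j$. Choose the spaces $R_1,R_2,\dots$ in turn, each large enough for (F2) to apply. We obtain isometries $P_{j+1}$ with
\[
\|P_{j+1}\phi_j-\psi_{j+1}\|\leq\sqrt{\eta_j}.
\]
Let $P_1$ prepare $\psi_1$, which is possible because $M_0=\C$.

Apply Lemma~\ref{lemma:loss} with $C_j=P_{j+1}V_j$ for $j<k$ and $C_k=V_k$. By~\eqref{eq:top}, $\zeta_j\leq\lambda/p$ and $e_j\leq\lambda/(2p)+\sqrt{\eta_j}$. Since $\theta=k\lambda/p$, the payoff is at least $1-(\sqrt\theta+\theta/2+E)^2$.

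\subsection{Proof of Proposition~\ref{prop:descent}: Lowering the Potential}\label{proof:descent}
Set $H_0=H_k=0$ and $V_j(s)=e^{sH_j/2}V_je^{-sH_{j-1}/2}$. Let
\[
h_j(s):=\|V_j(s)\|_{2p}^{2p}=\trace\big[(V_j^\dag e^{sH_j}V_je^{-sH_{j-1}})^p\big],
\]
so that the potential along this path is $f(s)=\frac1p\sum_j\ln h_j(s)$. By cyclicity of the trace,
\[
\frac{h_j'(0)}{p}=\trace\big[H_j(V_jV_j^\dag)^p\big]-\trace\big[H_{j-1}(V_j^\dag V_j)^p\big].
\]
Hence, $f'(0)=\sum_{j=1}^{k-1}\trace(H_j(\alpha_j-\beta_j))$.

The product defining $h_j$ contains $p$ exponentials of each kind. Its second derivative at zero is a sum of $(2p)^2$ terms, one for each ordered choice of the exponentials that are differentiated. Each term is the trace of a product of $2p$ factors $V_j$ or $V_j^\dag$ and two inserted factors $H_j$ or $-H_{j-1}$. H\"older's inequality bounds it by $\|V_j\|_{2p}^{2p}$ times the operator norms of the inserted factors. Summing,
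\[
h_j''(0)\leq p^2(\|H_j\|+\|H_{j-1}\|)^2h_j(0).
\]
Applying this to $V_j(s)$ in place of $V_j$ gives the same bound at every $s$. Because $(\ln h_j)''\leq h_j''/h_j$,
\[
f''(s)\leq p\sum_{j=1}^k(\|H_j\|+\|H_{j-1}\|)^2\leq4p\sum_{j=1}^{k-1}\|H_j\|^2.
\]
Taylor's theorem on $[0,1]$ completes the proof.

\subsection{Proof of Theorem~\ref{tho:many}}\label{proof:many}
\textit{Correctness.} The updates preserve all payoffs, so $U\geq w$ throughout. The choice of $p$ gives $\theta\leq\epsilon/8$, and thus
\begin{align}\label{eq:theta}
\sqrt\theta+\theta/2\leq\sqrt\epsilon/2.
\end{align}
At termination, $E\leq\sqrt\epsilon/2$. Proposition~\ref{prop:attack} then gives a payoff of at least $(1-\epsilon)U$.

\textit{Number of iterations.} Let $\Delta=f-\ln w$. By~\eqref{eq:f}, $\Delta$ is always nonnegative and is initially at most $\Lambda+1$. By Proposition~\ref{prop:descent} and the power mean inequality, an update lowers $\Delta$ by at least
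\begin{align}\label{eq:drop}
\frac1{8p}\sum_{j<k}\eta_j^2\geq\frac{E^4}{K},\qquad K:=8pk^3.
\end{align}
Whenever an update is made, $E^2>\epsilon/4$. Proposition~\ref{prop:attack} and~\eqref{eq:theta} then give $w\geq(1-4E^2)U$. If also $E\leq1/4$, it follows that
\[
\Delta\leq\frac\epsilon8-\ln(1-4E^2)\leq\frac{E^2}{2}+\frac{16E^2}{3}\leq6E^2.
\]
Thus every update starts with $E^2\geq\min\{1/16,\Delta/6\}$. We count the updates according to the value of $\Delta$ at their start.
\begin{itemize}
\item If $\Delta\geq3/8$, then $\Delta$ falls by at least $1/(256K)$. This happens at most $256K(\Lambda+1)$ times.
\item If $\epsilon<\Delta<3/8$, then $\Delta$ falls by at least $\Delta^2/(36K)$, so $1/\Delta$ rises by at least $1/(36K)$. This happens at most $36K/\epsilon+1$ times.
\item If $\Delta\leq\epsilon$, then $\Delta$ falls by at least $\epsilon^2/(16K)$. This happens at most $16K/\epsilon$ times.
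\end{itemize}
Since $K=O(k^4\ln(2D)/\epsilon)$, the stated bound follows.

\textit{Preliminary pass.} For $j=k,k-1,\dots,2$, in this order, compute $Q_j=\trace_{B_j}(V_j^\dag V_j)$ and substitute
\[
V_j\gets V_jQ_j^{-1/2},\qquad V_{j-1}\gets Q_j^{1/2}V_{j-1}.
\]
The inverse is taken on the support of $Q_j$. Let $\Pi_j$ be the projection onto that support. Payoffs are preserved because $V_j=V_j\Pi_j$.

Let $b_j=\dim B_j$. After the pass, $\trace_{B_j}(V_j^\dag V_j)=\Pi_j$ for $j\geq2$. Every $Z\succeq0$ on $M_{j-1}\otimes B_j$ satisfies $Z\preceq b_j\trace_{B_j}(Z)\otimes I$, as is seen by averaging $Z$ over the $b_j^2$ Weyl unitaries on $B_j$. Hence, $\|V_j\|^2\leq b_j$ for $j\geq2$, and
\[
U\leq\trace(V_1^\dag V_1)\prod_{j\geq2}b_j.
\]
Now let the adversary send half of a fresh maximally entangled state in every round and keep all answers. The first round gives squared norm $\trace(V_1^\dag V_1)/b_1$. Before round $j\geq2$, the memory is supported on the range of $\Pi_j$, so that round multiplies the squared norm by exactly $1/b_j$. Therefore, $w\geq\trace(V_1^\dag V_1)/\prod_jb_j$, and $U/w\leq\prod_jb_j^2\leq D^{2k}$.

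\subsection{Proof of Theorem~\ref{tho:space}: Polynomial Space}\label{proof:space}
We use the framework of~\cite{jain2011}, which rests on two facts. First, functions computed by polynomial-space-uniform Boolean circuits of polynomial depth are computable in polynomial space~\cite{borodin1977}. Second, sums, iterated products, and inverses of rational matrices are computable in $\mathsf{NC}$~\cite{bcp1983}. For matrices of dimension $2^{\mathrm{poly}}$, these operations therefore have polynomial depth. Here, $\mathrm{poly}$ denotes a polynomial in the input length.

\textit{The chain.} Assume $\epsilon\leq1/2$. Purify the verifier, keeping all discarded qubits in its memory. This gives a chain of isometries, the last of which is followed by the accepting projection $\Pi$. Both $k$ and $\ln D$ are polynomially bounded. Replace $\Pi$ by $\Pi+2^{-\kappa/2}(I-\Pi)$. The value becomes
\[
w'=w+2^{-\kappa}(1-w)\geq2^{-\kappa},
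\]
and every operator of the chain has norm in $[2^{-\kappa/2},1]$.

\textit{A rounded iteration.} Take $p$ as in Algorithm~\ref{alg:2}, rounding $\ln D$ up if necessary. Let
\[
\gamma=\frac{\epsilon^2}{128pk^3},\qquad T=\Big\lceil\frac{2(\kappa+2)}{\gamma}\Big\rceil.
\]
We store only rational matrices $g_j$, initially equal to $I$. The current chain is \textit{defined} to be the exact chain $g_jV_jg_{j-1}^{-1}$. Its value is exactly $w'$, whatever rounding has taken place.

To avoid the discontinuity of the sign function, fix a small $\delta>0$. With $G_j=\alpha_j-\beta_j$, use
\[
S_j=G_j(G_j^2+\delta^2I)^{-1/2},\quad\tilde\eta_j=\trace(S_jG_j),\quad H_j=-\frac{\tilde\eta_jS_j}{4p}.
\]
Then $\|S_j\|\leq1$. Also, $\eta_j-D\delta\leq\tilde\eta_j\leq\eta_j\leq2$, because $a^2/\sqrt{a^2+\delta^2}\geq|a|-\delta$ for real $a$. By Proposition~\ref{prop:descent}, replacing $g_j$ by $e^{H_j/2}g_j$ lowers $f$ by at least
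\[
\frac{1}{8p}\sum_j\tilde\eta_j^2\geq\frac1{8p}\sum_j\eta_j^2-kD\delta.
\]
We actually store a rational matrix $(I+\Delta_j)e^{H_j/2}g_j$ with $\|\Delta_j\|\leq\delta$. This changes $f$ by a further $O(k\delta)$. For a suitable $\delta=2^{-\mathrm{poly}}$, the two errors total at most $\gamma/2$. By~\eqref{eq:drop}, any step that starts with $E>\sqrt\epsilon/2$ then lowers $f$ by at least $\gamma/2$.

Run exactly $T$ steps, with no stopping test. Initially $f\leq1$, and always $f\geq\ln w'\geq-\kappa$. Some iterate must therefore have $E\leq\sqrt\epsilon/2$. By Proposition~\ref{prop:attack},~\eqref{eq:f}, and~\eqref{eq:theta}, the least value $\tilde w$ of $e^f$ over the iterates satisfies
\[
w'\leq\tilde w\leq\frac{e^{\epsilon/8}}{1-\epsilon}\,w'\leq(1+3\epsilon)w'.
\]
We output an approximation of $\tilde w$ with relative error at most $\epsilon$. Running this procedure with $\epsilon/8$ and $\kappa+1$ in place of $\epsilon$ and $\kappa$ gives the accuracy in the theorem.

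\textit{Depth of one step.} Since $\|H_j\|\leq1/2$, the norms of $g_j$ and $g_j^{-1}$ never exceed $2^T$. The norms of the current operators, and the denominators in~\eqref{eq:ab}, thus lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. The spectrum of $G_j^2+\delta^2I$ lies in $[\delta^2,5]$. Its inverse square root is therefore given to error $2^{-\mathrm{poly}}$ by $2^{\mathrm{poly}}$ terms of the binomial series about $5I$. The exponential needs only polynomially many Taylor terms. The entries of the original $V_j$ are obtained to error $2^{-\mathrm{poly}}$ by multiplying approximate gate matrices.

These bounds also show that a step magnifies arithmetic errors by at most $2^{\mathrm{poly}}$. Polynomially many bits per stored entry hence suffice to ensure $\|\Delta_j\|\leq\delta$. Each step, and the evaluation of $e^f$, has polynomial depth by the second fact above. There are polynomially many steps, and the stored matrices are rounded to a fixed length after each one. The whole computation therefore has polynomial depth, and the first fact places it in polynomial space.

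For the last claim of the theorem, choose $\epsilon$ and $\kappa$ so that $\epsilon c+2^{-\kappa}<(c-s)/2$, and compare $\hat w$ with $(c+s)/2$.

\end{document}
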